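\documentclass[12pt]{article}
\usepackage{mathtools,amsthm,amsfonts,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{An explicit counterexample to closed-set large-deviation upper bounds in entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The large-deviation upper bound of Bernton, Ghosal, and Nutz for entropic optimal transport holds on compact sets. Gw\'o\'zd\'z proved that it can fail on a closed set, and that a full large-deviation principle (LDP) need not exist, even for a continuous cost, nonatomic marginals, and minimisers that converge in total variation. We give a short proof of both results, using a new model whose entropic minimisers are given by a formula. The failure of the upper bound then follows from a single estimate. In this model the cost is bounded, and the mass of the closed set does not decay at any exponential rate.
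\end{abstract}

\section{Introduction and main results}\label{sec:intro}

We consider entropic optimal transport with two equal marginals as the regularisation vanishes. Let \(\mu\) be a Borel probability measure on a Polish space \(X\), and let \(\Pi(\mu,\mu)\) be the set of couplings of \(\mu\) with itself. Given a continuous cost \(C:X\times X\to[0,\infty)\) and \(\eps>0\), put
\[
J_\eps(Q):=\int C\,dQ+\eps\,\KL(Q\|\mu\otimes\mu),\qquad Q\in\Pi(\mu,\mu).
\]
Here \(\KL(Q\|P)\) equals \(\int\log(dQ/dP)\,dQ\) if \(Q\ll P\), and \(+\infty\) otherwise. Assume that \(J_\eps\) is finite at some coupling; for bounded \(C\), one can take \(\mu\otimes\mu\). The unique minimiser of \(J_\eps\) is denoted by \(P_\eps\).

Suppose that \(P_\eps\) converges weakly to \(P^\star\) as \(\eps\downarrow0\), and let \(\Gamma:=\supp(P^\star)\). Bernton, Ghosal, and Nutz (BGN) attach to \(\Gamma\) a rate \(I_\Gamma\), recalled in \eqref{eq:rate}, and prove in \cite[Cor.~4.3]{BGN} that
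\begin{equation}\label{eq:BGN}
\limsup_{\eps\downarrow0}\eps\log P_\eps(K)\le-\inf_K I_\Gamma
\qquad\text{for all compact }K\subset X\times X.
\end{equation}
They asked how the compactness of \(K\) could be relaxed. Gw\'o\'zd\'z \cite[Thms.~1.1 and~1.2]{G} showed that it cannot be replaced by closedness, and that changing the rate does not restore a full LDP. We reprove these two theorems in the following slightly stronger form.

\begin{theorem}[Failure of the upper bound on a closed set]\label{thm:main}
One can choose a closed set \(X\subset\R\), a nonatomic probability measure \(\mu\) on \(X\), and a continuous cost \(C:X\times X\to[0,1]\) so that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item\label{item:tv} as \(\eps\downarrow0\), the minimisers \(P_\eps\) converge in total variation to an optimal transport plan \(P^\star\), whose support \(\Gamma\) is not compact;
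\item\label{item:F} the set \(F:=\{C=1\}\) is closed and noncompact, and
\[
\inf_F I_\Gamma=1,\qquad\text{whereas}\qquad\lim_{\eps\downarrow0}\eps\log P_\eps(F)=0.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Absence of a full LDP]\label{thm:noLDP}
For the same model, no function \(I:X\times X\to[0,\infty]\), lower semicontinuous or not, is the rate of a full LDP for \((P_\eps)_{\eps>0}\) at speed \(1/\eps\).
\end{theorem}

The additions to the statements in \cite{G} are that \(C\) is bounded and that the exponent of \(P_\eps(F)\) exists as a limit and equals zero. Besides basic integration theory, the proofs use only two classical facts. The first is Gibbs' inequality: \(\KL(Q\|P)\ge0\), with equality exactly when \(Q=P\). The second is Scheff\'e's lemma \cite{Scheffe}: if probability densities converge pointwise to a probability density, then the corresponding measures converge in total variation.

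\subsection{Idea of the construction}

The space is a sequence of unit intervals, called blocks. The cost \(C(x,y)\) depends on \(y-x\) modulo \(1\) and on the block of \(x\), but \emph{not on the block of \(y\)}. Because of this, once the kernel \(e^{-C/\eps}\) is normalised to have the correct first marginal, its second marginal is correct too. The normalised kernel is therefore the minimiser.

For \(x\) in block \(n\), the cost equals \(1\) except on a set of points \(y\) of measure about \(e^{-n^2}\). The kernel favours this set by a factor of at most \(e^{1/\eps}\). When \(n\) is slightly larger than \(\eps^{-1/2}\), most of block \(n\) is thus transported at cost \(1\), although the mass \(2^{-n-1}\) of this block is not exponentially small in \(1/\eps\). Finally, transport out of block \(0\) is free, which forces \(I_\Gamma=C\).

Section~\ref{sec:prelim} recalls the definitions. Theorem~\ref{thm:main} is proved in Section~\ref{sec:model}, and Theorem~\ref{thm:noLDP} in Section~\ref{sec:noLDP}. Appendix~\ref{app:remarks} contains three remarks on which the proofs do not depend.

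\subsection{Related works}

The closest work is \cite{G}, which contains the only earlier proof that we know of. There the minimisers are not explicit. They are studied first in a countable model, through the Schr\"odinger factorisation, cross-ratio and symmetry identities, and an entropy bound on the mass exchanged between blocks. The result is then lifted to a nonatomic space by the chain rule for entropy. None of these steps occurs here, and we neither use nor reprove the discrete theorem and the tail criteria of \cite{G}. Our cost, unlike the one built there, is not symmetric; the theorems do not ask for symmetry.

Three ideas are taken from \cite{G}. We use clopen blocks escaping to infinity in which the expensive pairs are numerous enough to offset their cost. We bound \(I_\Gamma\) from below by a two-point exchange through a cheap auxiliary point. We also exclude other rates by comparing the decay on a fixed block with the decay on \(F\).

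It is folklore that, for a translation-invariant cost on a compact group with Haar marginals, the entropic minimiser is the normalised Gibbs kernel. Our model is a mixture of such problems on the circle. Group invariance is also used in \cite{G2}, where a cost \(\gamma(x)W(y-x)\) on the Cantor group leads to a \(2\times2\) scaling problem and to minimisers that do not converge. The entropy identity by which we verify optimality is standard; see Csisz\'ar \cite{Csiszar}, or \cite[Lem.~5.2]{G2} for the bounded case.

The usual passage from compact to closed sets relies on exponential tightness \cite[Lem.~1.2.18]{DZ}. Nutz and Wiesel observe that this property fails for marginals with noncompact support, and they relate the LDP to the convergence of Schr\"odinger potentials \cite[Sec.~4]{NW}.

\section{The BGN rate and large-deviation bounds}\label{sec:prelim}

The rate of \cite[Eq.~(4.3)]{BGN} is
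\begin{equation}\label{eq:rate}
I_\Gamma(x,y):=\sup\ \sum_{i=1}^k\bigl[C(x_i,y_i)-C(x_i,y_{\sigma(i)})\bigr],
\qquad (x_1,y_1):=(x,y),
\end{equation}
where the supremum runs over \(k\ge2\), points \((x_2,y_2),\dots,(x_k,y_k)\in\Gamma\), and permutations \(\sigma\) of \(\{1,\dots,k\}\).

A full LDP at speed \(1/\eps\) with rate \(I\) requires that, for all open \(O\) and all closed \(A\) in \(X\times X\),
\begin{equation}\label{eq:LDP}
\liminf_{\eps\downarrow0}\eps\log P_\eps(O)\ge-\inf_O I,
\qquad
\limsup_{\eps\downarrow0}\eps\log P_\eps(A)\le-\inf_A I.
\end{equation}

\section{An explicit nonatomic counterexample}\label{sec:model}

\subsection{Construction of \texorpdfstring{\((X,\mu,C)\)}{(X,mu,C)}}

Let \(X_n:=[2n,2n+1]\) for \(n\ge0\), and let \(X:=\bigcup_{n\ge0}X_n\). The set \(X\) is closed in \(\R\), and each \(X_n\) is clopen in \(X\). Let \(\mu\) have Lebesgue density \(2^{-n-1}\) on \(X_n\). This is a nonatomic probability measure with support \(X\).

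Let \(h:[0,\infty)\to[0,1]\) equal \(0\) on \([0,1]\), equal \(1\) on \([2,\infty)\), and be affine on \([1,2]\). Define
\begin{equation}\label{eq:cost}
c_n(t):=h\bigl(e^{n^2}\dist(t,\Z)\bigr),
\qquad
C(x,y):=c_n(y-x)\quad(x\in X_n,\ y\in X).
\end{equation}
Each \(c_n\) is continuous and \(1\)-periodic, and \(C:X\times X\to[0,1]\) is continuous. Since \(c_n(0)=0\) and \(\dist(t,\Z)\le\frac12\),
\begin{equation}\label{eq:zeros}
C=0\quad\text{on the diagonal and on }X_0\times X.
\end{equation}
A \(1\)-periodic Borel function \(g\ge0\) has the same integral over every interval of length one. Hence, for all \(x,y\in X\) and \(n\ge0\),
\begin{equation}\label{eq:avg}
\int_X g(y'-x)\,\mu(dy')=\int_0^1g(t)\,dt,
\qquad
\int_{X_n}g(y-x')\,\mu(dx')=2^{-n-1}\int_0^1g(t)\,dt.
\end{equation}

\subsection{The entropic minimisers and their limit}

Set
\[
Z_{n,\eps}:=\int_0^1e^{-c_n(t)/\eps}\,dt,
\qquad
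a_n:=\int_0^1\mathbf 1_{\{c_n(t)=0\}}\,dt=\min\{1,2e^{-n^2}\}>0,
\]
and define, for \(x\in X_n\) and \(y\in X\),
\[
p_\eps(x,y):=\frac{e^{-C(x,y)/\eps}}{Z_{n,\eps}},
\qquad
p^\star(x,y):=\frac{\mathbf 1_{\{C(x,y)=0\}}}{a_n}.
\]
The numerator and the denominator of \(p_\eps\) both lie in \([e^{-1/\eps},1]\), so
\begin{equation}\label{eq:bounded}
e^{-1/\eps}\le p_\eps\le e^{1/\eps}.
\end{equation}

\begin{proposition}[Explicit minimisers]\label{prop:explicit}
The unique minimiser of \(J_\eps\) is \(P_\eps=p_\eps\,(\mu\otimes\mu)\). As \(\eps\downarrow0\), it converges in total variation to \(P^\star:=p^\star\,(\mu\otimes\mu)\), which is an optimal transport plan.
\end{proposition}

\begin{proof}
Let \(p\) be either \(p_\eps\) or \(p^\star\). On \(X_n\times X\), it has the form \(g_n(y-x)\), where \(g_n\ge0\) is \(1\)-periodic and \(\int_0^1g_n=1\). By \eqref{eq:avg},
\[
\int_X p(x,y)\,\mu(dy)=1,
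\qquad
\int_X p(x,y)\,\mu(dx)=\sum_{n\ge0}2^{-n-1}=1.
\]
Thus \(P:=p_\eps\,(\mu\otimes\mu)\) and \(P^\star\) both belong to \(\Pi(\mu,\mu)\).

Let \(Q\in\Pi(\mu,\mu)\). Since \(\log p_\eps\) is bounded, we have \(\KL(Q\|\mu\otimes\mu)=\KL(Q\|P)+\int\log p_\eps\,dQ\), where both sides may be \(+\infty\). Using \(Q(X_n\times X)=2^{-n-1}\), we obtain
\[
J_\eps(Q)=\eps\,\KL(Q\|P)-\eps\sum_{n\ge0}2^{-n-1}\log Z_{n,\eps}.
\]
The sum is finite and does not depend on \(Q\). By Gibbs' inequality, \(P\) is the unique minimiser.

Dominated convergence gives \(Z_{n,\eps}\to a_n\) for each \(n\). Hence \(p_\eps\to p^\star\) pointwise, and \(P_\eps\to P^\star\) in total variation by Scheff\'e's lemma. The plan \(P^\star\) is optimal because \(C\ge0\) and \(\int C\,dP^\star=0\).
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The support.} The plan \(P^\star\) is concentrated on the closed set \(\{C=0\}\). By \eqref{eq:zeros}, it coincides with \(\mu\otimes\mu\) on the open set \(X_0\times X\). Therefore
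\[
X_0\times X\subset\Gamma\subset\{C=0\}.
\]
In particular, \(\Gamma\) is unbounded. Together with Proposition~\ref{prop:explicit}, this proves \ref{item:tv}.

\emph{The rate.} In \eqref{eq:rate}, take \(k=2\), the point \((x_2,y_2)=(0,x)\in\Gamma\), and the transposition. By \eqref{eq:zeros},
\[
I_\Gamma(x,y)\ge C(x,y)+C(0,x)-C(x,x)-C(0,y)=C(x,y).
\]
The reverse inequality holds because \(C\) is nonnegative and vanishes on \(\Gamma\). Thus \(I_\Gamma=C\). The closed set \(F=\{C=1\}\) contains \((2n,\frac12)\) for every \(n\ge2\), so it is noncompact and \(\inf_FI_\Gamma=1\).

\emph{The mass of \(F\).} If \(c_n(t)<1\), then \(\dist(t,\Z)<2e^{-n^2}\). By \eqref{eq:avg}, the set \((X_n\times X)\setminus F\) therefore has \(\mu\otimes\mu\)-measure at most \(2^{-n-1}\cdot4e^{-n^2}\). Since \(P_\eps(X_n\times X)=2^{-n-1}\) and \(p_\eps\le e^{1/\eps}\) by \eqref{eq:bounded},
\begin{equation}\label{eq:key}
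P_\eps(F)\ge2^{-n-1}\bigl(1-4e^{1/\eps-n^2}\bigr)
\qquad\text{for all }n\ge0\text{ and }\eps>0.
\end{equation}
Choose \(n=n_\eps:=\lceil\sqrt{3+1/\eps}\,\rceil\). As \(4e^{-3}<\frac12\), we get \(2^{-n_\eps-2}\le P_\eps(F)\le1\). Since \(\eps n_\eps\to0\), it follows that \(\eps\log P_\eps(F)\to0\). This proves \ref{item:F}.
\end{proof}

\section{\texorpdfstring{No full LDP on \(X\times X\)}{No full LDP on X x X}}\label{sec:noLDP}

\begin{proof}[Proof of Theorem~\ref{thm:noLDP}]
Suppose that \eqref{eq:LDP} holds for some \(I\). The sets
\[
O_n:=(X_n\times X)\cap\{C>\tfrac12\},\qquad n\ge0,
\]
are open and cover \(F\). From \(Z_{n,\eps}\ge a_n\), we get \(P_\eps(O_n)\le a_n^{-1}e^{-1/(2\eps)}\). The lower bound in \eqref{eq:LDP} then forces \(I\ge\frac12\) on each \(O_n\), and hence on \(F\). The upper bound in \eqref{eq:LDP} now gives
\[
\limsup_{\eps\downarrow0}\eps\log P_\eps(F)\le-\tfrac12,
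\]
contrary to Theorem~\ref{thm:main}\ref{item:F}.
\end{proof}

\appendix
\section{Complementary remarks}\label{app:remarks}

\begin{remark}[Finite entropy and compact sets]
As in \cite{G}, the limiting plan has finite entropy: since \(a_n\ge e^{-n^2}\),
\[
\KL(P^\star\|\mu\otimes\mu)=\sum_{n\ge0}2^{-n-1}\log\frac1{a_n}\le\sum_{n\ge0}2^{-n-1}n^2<\infty.
\]
The compact-set bound \eqref{eq:BGN} can also be checked directly. A compact set \(K\) lies in \((X_0\cup\dots\cup X_N)\times X\) for some \(N\), so \(P_\eps(K)\le a_N^{-1}\exp(-\inf_KC/\eps)\), and \(C=I_\Gamma\).
\end{remark}

\begin{remark}[Other models]
For closed \(X\subset\R\), every model in which \eqref{eq:BGN} fails on some closed set has no full LDP. Indeed, suppose that \eqref{eq:LDP} holds with rate \(I\). Fix \(z\in X\times X\) and \(t<I_\Gamma(z)\). As a supremum of continuous functions, \(I_\Gamma\) is lower semicontinuous. Thus \(z\) has an open neighbourhood \(O\) whose closure is compact and contained in \(\{I_\Gamma>t\}\). The lower bound in \eqref{eq:LDP} on \(O\), combined with \eqref{eq:BGN} on \(\overline O\), gives \(I(z)\ge t\). Hence \(I\ge I_\Gamma\), and the upper bound in \eqref{eq:LDP} extends \eqref{eq:BGN} to all closed sets.
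\end{remark}

\begin{remark}[Convex supports]
The introduction of \cite{G} leaves open whether connected supports could guarantee a full LDP. In the plane, even convex supports do not. To see this, let the block index vary continuously. With \(c_s\) defined by \eqref{eq:cost} for real \(s\ge0\), take
\[
X:=[0,\infty)\times[0,1],\qquad
\mu(ds\,du):=e^{-s}\,ds\,du,\qquad
C\bigl((s,u),(r,v)\bigr):=c_s(v-u).
\]
The densities \(e^{-C/\eps}/Z_{s,\eps}\) and \(\mathbf 1_{\{C=0\}}/a_s\) integrate to \(1\) in each of the variables \(u\) and \(v\). Proposition~\ref{prop:explicit} therefore holds with the same proof, the sums over \(n\) becoming integrals over \(s\). Since \(c_s\equiv0\) for \(s<\frac12\), the set \(\{s<\frac12\}\) plays the role of \(X_0\), and again \(I_\Gamma=C\). Replacing \(X_n\) by \(\{s\ge n\}\) in the derivation of \eqref{eq:key} gives
\[
P_\eps(F)\ge e^{-n}\bigl(1-4e^{1/\eps-n^2}\bigr),
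\]
so \(\eps\log P_\eps(F)\to0\). Finally, the proof in Section~\ref{sec:noLDP} applies with \(O_n:=\{s<n\}\cap\{C>\frac12\}\).
\end{remark}

\end{document}
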